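# An elementary proof of Schropp's convergence theorem for constrained minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Schropp attached a family of differential equations to a minimization problem with regular equality constraints. He proved that every solution with relatively compact forward orbit converges, provided the constraint residual is uniformly damped and the equilibria are finite in number. We give a direct proof: after a strictly increasing change of scale, each coordinate of the solution has an integrable derivative. No limit set, invariance principle or penalty function is needed. The same lines cover $C^1$ data and countably many equilibria.

*AMS Subject Classification:* 34D05, 37N40, 90C30.

## 1 Introduction

One way to solve an optimization problem is to follow a differential equation until its solution comes to rest. Let $D\subset\mathbb R^N$ be open, let $f:D\to\mathbb R$ and $g:D\to\mathbb R^l$, $0\le l\le N$, be continuously differentiable, and consider the problem

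$$\text{Minimize } f(x) \text{ subject to } g(x)=0. \tag{1.1}$$

The points one hopes to reach are the Kuhn-Tucker points, given by

$$g(\bar x)=0,\qquad \nabla f(\bar x)=Dg(\bar x)^T\bar\alpha\quad\text{for some }\bar\alpha\in\mathbb R^l. \tag{1.2}$$

Tanabe (1974) used the projected gradient flow for this purpose, and Yamashita (1980) added a term that restores feasibility. Schropp (1999) allowed a matrix weight in that term and proved a convergence theorem for the resulting family of equations. This is his Theorem 2.3, the subject of the present paper. The journal version is Schropp and Singer (2000); we quote the numbering of the preprint. For the later history of these flows see Goyens and Feppon (2026).

Schropp's proof applies the invariance principle of La Salle (1976) on the feasible set. It then reaches infeasible initial values through a reduction theorem for $\omega$-limit sets (Schropp (1996)). This requires showing that the equilibria are isolated invariant sets and that no cycle connects them.

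The simplest earlier argument known to us is that of Schechtman, Tiapkin, Muehlebach and Moulines (2023), Theorem 2, stated under additional compactness and symmetry assumptions. They show that $g$ decays exponentially, estimate the derivative of $f$, and conclude that the nonsmooth function $f+M\|g\|$ is a strict Lyapunov function for large $M$. La Salle's principle then shows that all limit points are equilibria. To obtain convergence, one adds the connectedness of the $\omega$-limit set. A related penalty argument, showing that the residual of (1.2) tends to zero, is given by Zhang, Raghunathan, Shamma and Li (2025), Theorem 1.

We keep the first two estimates of Schechtman et al., the first of which is already Schropp's. As they observe, these estimates make the velocity square integrable. Our contribution is to go from there to convergence by one inequality (Lemma 2.1). This removes the penalty function, La Salle's principle, and the invariance and connectedness of limit sets. It also removes the continuous dependence on initial values on which the usual proof of invariance rests, so solutions need not even be unique.

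The device in Lemma 2.1 is to compose with the primitive of a weight that vanishes only at rest points. It is borrowed from the theory of phase transitions, where it is known as the Modica-Mortola trick (see Modica (1987) and, for systems, Fonseca and Tartar (1989)). It is an integrated form of the familiar observation that each passage through a region free of equilibria costs a fixed amount of energy. We have not seen it applied to the present theorem.

## 2 The main results

Throughout, $\|\cdot\|$ is the Euclidean norm. We begin with a statement about general autonomous equations.

**Lemma 2.1** *Let $K\subset\mathbb R^N$ be compact, and let $F:K\to\mathbb R^N$ be continuous with at most countably many zeros. If $x:[0,\infty[\,\to K$ solves $\dot x=F(x)$ and $\int_0^\infty\|\dot x\|^2\,dt<\infty$, then $x(t)$ converges to a zero of $F$ as $t\to\infty$.*

We return to problem (1.1). Fix $\tau>0$ and put

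$$\Omega:=\{x\in D\mid \|g(x)\|<\tau\},\qquad M_0:=g^{-1}(0).$$

Let $A(x)$, $x\in\Omega$, be $(l\times l)$-matrices, and let $B:=Dg\,Dg^TA$. Our assumptions are the following.

(S) $f$ and $g$ are of class $C^1$, and $A$ is continuous.

(R) $Dg(x)$ has rank $l$ for all $x\in\Omega$.

(B) There is $\eta>0$ such that $v^TB(x)v\ge\eta\|v\|^2$ for all $x\in\Omega$, $v\in\mathbb R^l$.

With $Q:=Dg^T(Dg\,Dg^T)^{-1}Dg$ and $r:=(Dg\,Dg^T)^{-1}Dg\,\nabla f-Ag$, Schropp's equation on $\Omega$ is

$$\dot x=G(x),\qquad G:=-(I-Q)\nabla f-Dg^TAg=-\nabla f+Dg^Tr. \tag{2.1}$$

Its differential algebraic form is

$$\begin{aligned}\dot x&=-\nabla f(x)+Dg(x)^T\alpha,\\ \dot u&=-B(x)u,\\ 0&=g(x)-u.\end{aligned} \tag{2.2}$$

Indeed, given the first and third lines of (2.2), the second says $Dg\,(-\nabla f+Dg^T\alpha)=-Bg$. By (R), this is equivalent to $\alpha=r(x)$. Hence the solutions of (2.2) with $x$ in $\Omega$ are exactly the triples $(x,g(x),r(x))$ in which $x$ solves (2.1).

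Solutions are taken on their maximal interval of existence $]t^-,t^+[\,\ni 0$. We call a solution *bounded* if $x([0,t^+[)$ lies in a compact subset of $D$. For $D=\mathbb R^N$ this is ordinary boundedness in forward time.

**Theorem 2.2** *Assume (S), (R) and (B).*

*(i) The set $M_0$ is closed in $D$ and invariant for (2.1). It is globally attractive, in the sense that every solution satisfies*

$$\|g(x(t))\|\le e^{-\eta t}\|g(x(0))\|,\qquad 0\le t<t^+. \tag{2.3}$$

*(ii) Suppose that (2.1) has at most countably many equilibria. Then each bounded solution $x$ exists for all $t\ge0$ and converges to an equilibrium $\bar x\in M_0$. The corresponding solution of (2.2) converges to the steady state $(\bar x,0,r(\bar x))$.*

This contains Theorem 2.3 of Schropp (1999). That theorem assumes in addition that $f,g\in C^2$, that $A$ is smooth, symmetric and positive definite, and that there are only finitely many equilibria. On three points we read his statement as his proof does.

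- Condition (B) says $\sup_{x\in\Omega}\mu_2(-B(x))\le-\eta$, where $\mu_2(C)=\max_{\|v\|=1}v^TCv$ is the logarithmic norm. His formula (2.3) prints an infimum, but his estimate (3.1) uses the supremum.
- Boundedness means relative compactness in the domain, as his Lemma 2.1 requires.
- Global attractivity means the estimate (2.3) above, which is his (3.1). For the solutions in (ii), the distance to $M_0$ also tends to zero.

Section 4 shows that the statement is false under the alternative reading of each point.

Schropp's Lemma 2.5 extends his convergence result to the flow behind sequential quadratic programming (SQP). Our proof extends in the same way. Let $\Delta(x)$, $x\in\Omega$, be a continuous family of symmetric positive definite $(N\times N)$-matrices. The SQP direction $p(x)$ and its multiplier $\lambda(x)$ are defined by

$$\Delta p=-\nabla f+Dg^T\lambda,\qquad Dg\,p=-g. \tag{2.4}$$

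**Corollary 2.3** *Let $f,g\in C^1$, assume (R), and suppose that (1.1) has at most countably many Kuhn-Tucker points. Then each bounded solution of $\dot x=p(x)$ in $\Omega$ exists for all $t\ge0$ and converges to one of them.*

## 3 Proof of the main results

We use two basic facts about differential equations (see, e.g., Hale (1980)). First, a solution of a homogeneous linear system with continuous coefficients vanishes identically if it vanishes once. Second, if a vector field is continuous on an open set and a maximal solution stays in a compact subset of it for $0\le t<t^+$, then $t^+=\infty$.

*Proof of Lemma 2.1:* Fix a coordinate $i$. With the compact planar set $S:=\{(y_i,\|F(y)\|)\mid y\in K\}$, define

$$w(s):=\operatorname{dist}\big((s,0),S\big),\qquad \Psi(s):=\int_0^s w(\sigma)\,d\sigma .$$

The function $w\ge0$ is continuous and vanishes only at the $i$-th coordinates of the zeros of $F$. These fill no interval, so $\Psi$ is strictly increasing. Moreover, $w(y_i)\le\|F(y)\|$ for $y\in K$, and therefore

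$$\Big|\frac{d}{dt}\Psi(x_i(t))\Big|=w(x_i(t))\,|\dot x_i(t)|\le\|\dot x(t)\|^2. \tag{3.1}$$

The right-hand side is integrable, so $\Psi(x_i(t))$ converges. Then $x_i(t)$ converges too, because it stays in a compact interval, on which $\Psi$ has a continuous inverse.

Thus $x(t)\to\bar x\in K$. The integrable function $\|\dot x\|^2$ tends to $\|F(\bar x)\|^2$, which must therefore be zero. $\square$

*Proof of Theorem 2.2:* Let $x$ solve (2.1), and put $u=g(x)$ and $\alpha=r(x)$, so that (2.2) holds.

(i) The set $M_0$ is closed since $g$ is continuous. It is invariant since $u$ solves the linear system $\dot u=-B(x(t))u$. By (B),

$$\frac{d}{dt}\|u\|^2=-2u^TB(x)u\le-2\eta\|u\|^2 .$$

Hence $e^{2\eta t}\|u\|^2$ is nonincreasing, which gives (2.3).

(ii) Let $K\subset D$ be the compact closure of $x([0,t^+[)$. By (2.3) we have $\|g\|\le\|g(x(0))\|<\tau$ on $K$. So $K\subset\Omega$, and $t^+=\infty$.

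Multiply the first line of (2.2) by $\dot x$ and use $Dg(x)\dot x=\dot u=-B(x)u$. With $c:=\max_K\|B^Tr\|$ this gives

$$\|\dot x\|^2=-\frac{d}{dt}f(x)-\alpha^TB(x)u\le-\frac{d}{dt}f(x)+c\,\tau e^{-\eta t}.$$

Integration yields

$$\int_0^\infty\|\dot x\|^2\,dt\le f(x(0))-\min_K f+\frac{c\,\tau}{\eta}<\infty. \tag{3.2}$$

By Lemma 2.1, $x(t)\to\bar x\in K$ with $G(\bar x)=0$, and $g(\bar x)=0$ by (2.3). Since $g$ and $r$ are continuous, $(x,u,\alpha)\to(\bar x,0,r(\bar x))$. $\square$

*Proof of Corollary 2.3:* By (R), the matrix $Dg\,\Delta^{-1}Dg^T$ is invertible. So (2.4) determines $p$ and $\lambda$ uniquely and continuously, and the zeros of $p$ are the points (1.2).

Along a bounded solution, $u=g(x)$ satisfies $\dot u=-u$. As above, the closure $K$ of the forward orbit lies in $\Omega$, and $t^+=\infty$. Multiplying the first equation of (2.4) by $\dot x=p(x)$ gives

$$\dot x^T\Delta(x)\dot x=-\frac{d}{dt}f(x)-e^{-t}\lambda(x)^Tu(0).$$

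On $K$, the functions $f$ and $\lambda$ are bounded and $\Delta$ is uniformly positive definite. Hence $\|\dot x\|^2$ is integrable, and Lemma 2.1 applies. $\square$

## 4 Examples

The following examples play no part in the proofs. They justify the three readings adopted in Section 2. In each of them the data are smooth, $A$ is symmetric and positive definite, and there is at most one equilibrium.

The first example shows that the bound $\inf\mu_2(-B)\le-\eta$ does not suffice. Let $D=\mathbb R^2$, $l=2$, $\tau=2$ and $f=0$, and let $J$ be the rotation by $\pi/2$. Put

$$T:=\exp\big(\tfrac12\|x\|^2J\big),\qquad U:=I+Jxx^T,\qquad g(x):=Tx,\qquad A:=TU^{-1}U^{-T}T^T .$$

Since $x^TJx=0$, we have $U^{-1}=I-Jxx^T$ and $U^{-T}x=x$. The matrix $Dg=TU$ is everywhere invertible, and $\|g(x)\|=\|x\|$. Also $B(0)=I$, so $\inf\mu_2(-B)\le-1$. However,

$$G(x)=-U^TU^{-1}x=(\|x\|^4-1)\,x+\|x\|^2Jx .$$

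The origin is the only equilibrium, and the unit circle is a periodic orbit in $\Omega$.

The second example shows that boundedness in norm does not suffice when $D\ne\mathbb R^N$. Let $D=\,]0,2[\,\times\mathbb R$, $f(x)=x_1$, $g(x)=x_2$ and $A=1$. Then (S), (R) and (B) hold, and $G(x)=(-1,-x_2)$. The solution $x(t)=(1-t,0)$ is bounded in norm but ceases to exist at $t=1$.

The third example shows that an unbounded solution need not approach $M_0$ in distance. Let $D=\mathbb R$, $f=0$, $g(x)=xe^{-x}$, $\tau=1/4$ and $A=(g')^{-2}$. The only critical value of $g$ is $1/e>\tau$, and $B=1$, so (S), (R) and (B) hold. Here $M_0=\{0\}$ and $G(x)=x/(x-1)$. The solution starting at $3\in\Omega$ satisfies (2.3) and tends to $+\infty$.
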